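\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Tg}{T_{\mathrm{G}}}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\cconv}{\overline{\operatorname{conv}}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Size-dependent production trade-offs in DEA:\\ linear programming for overlapping ranges and undecidability for disjoint ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Production trade-offs in DEA are normally imposed on units of every size, which can create free lunch.
We let each trade-off hold only on an interval of a linear size index, and study the smallest closed, convex, freely disposable set of non-negative vectors that is consistent with the data and these trade-offs.
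Under a mild nondegeneracy assumption, we prove a dichotomy.
If the intervals pairwise intersect, the technology has an exact LP description of polynomial size.
When observed sizes are positive, this lets us remove free lunch from technologies that pass the frontier test of Hori and Sekitani without changing any observed max Russell graph score.
For any two disjoint intervals of positive sizes, in contrast, the efficiency of an observed unit is undecidable, even with one input, three units and a fixed, sufficiently large number of outputs.
With three disjoint intervals, free lunch is undecidable and the score cannot be approximated to arbitrary accuracy.
The cause is the boundary of the non-negative orthant: once non-negativity is dropped, the same instances are solved by LP.
\end{abstract}

\section{Introduction}
Data envelopment analysis (DEA)~\cite{BCC,CCR} compares decision making units (DMUs) with the smallest production possibility set (PPS) that contains the observations and satisfies stated axioms.
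For the usual convex models this set is a polyhedron, and scores and targets are found by linear programming (LP).

Two basic requirements on a score are indication of efficiency and strong monotonicity~\cite{FL}.
The Russell graph measure (RGM)~\cite{FGL} loses both when outputs may be zero~\cite{LRS}.
Building on Sekitani and Zhao~\cite{SZ}, Hori and Sekitani~\cite{HS} recovered both properties by combining a closest-target version of the RGM with the production trade-offs of Podinovski~\cite{P04}.
They also gave LP tests for their frontier assumption and for free lunch.

That construction requires each trade-off to hold everywhere in the PPS.
A substitution that is reasonable for large units is therefore extrapolated to arbitrarily small ones.
In the Olympic application of~\cite{HS}, the resulting PPS lets a nation with no inputs win almost thirty medals.
Hori and Sekitani ask that free lunch be removed with as little loss of the PPS as possible and with no change in the results.
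They suggest deleting the vectors with zero input, but the remaining set is not closed, and arbitrarily small inputs still produce the same outputs.

This study asks how far the assumption of global validity can be relaxed.
We attach to each trade-off a \emph{range}, namely an interval of sizes on which it is asserted, and keep the other axioms.
We assume that every output is produced by some DMU and that every range reaches above the smallest observed size.
The answer is as follows.
\begin{itemize}
\item If the ranges pairwise intersect, the PPS has an explicit LP description of polynomial size (Theorem~\ref{thm:lp}).
Under the frontier condition of~\cite{HS} and with positive observed sizes, free lunch can then be removed while the PPS stays closed and all observed scores stay the same (Theorem~\ref{thm:repair}).
\item For any two disjoint ranges, no algorithm decides whether an observed DMU is efficient, even if the frontier condition holds and there is no free lunch (Theorem~\ref{thm:two}).
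\item For any three disjoint ranges, no algorithm detects free lunch, and none approximates the score within a certain fixed error (Theorem~\ref{thm:three}).
\item Under the frontier condition, all ranges give an LP of polynomial size if negative quantities are admitted (Theorem~\ref{thm:signed}).
\end{itemize}
The negative results use one input and a fixed, sufficiently large number of outputs.
In particular, separate trade-offs for two adjacent size classes can always be handled by LP, whereas for three classes there is no general exact method of any kind.

Among related studies, Podinovski and Bouzdine-Chameeva~\cite{PB13,PB15} developed tests for free and unlimited production, and Podinovski and Papaioannou~\cite{PP} introduced proper trade-offs.
These works concern global trade-offs.
Cook and Zhu allowed assurance regions to differ between groups of DMUs~\cite{CZ08} and allowed piecewise linear valuations of a factor~\cite{CZ09}.
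Their models are formulated through multipliers, whereas our object is the minimal PPS defined by axioms; piecewise linear valuations reappear below as dual certificates.
In program verification, undecidability is known for the existence of polyhedral invariants~\cite{Mon} and for the termination of loops with several linear branches; see~\cite{BGOW}.
A PPS has no control locations or branches, and our reduction has to obtain their effect from one convex, freely disposable set.
We know of no earlier classification of trade-offs with restricted ranges.

Section~\ref{sec:pre} defines the PPS, and Section~\ref{sec:rgm} reviews the efficiency measure.
Sections~\ref{sec:overlap} and~\ref{sec:disjoint} treat overlapping and disjoint ranges.
Section~\ref{sec:ex} gives examples, and Section~\ref{sec:con} concludes.

\section{Preliminaries}\label{sec:pre}
There are $m$ inputs and $s$ outputs. Put $d:=m+s$ and write $\bm z=(\bm x,\bm y)\in\bbR^d$.
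The $n$ observed DMUs are $\bm z_j=(\bm x_j,\bm y_j)\ge\bm0$, with $\bm x_j\ne\bm0$ and $\bm y_j\ne\bm0$, and $Q$ is their convex hull.
Let $D:=\bbR^m_+\times(-\bbR^s_+)$.
The \emph{size} of $\bm z$ is $\rho(\bm z):=\bm a\bm x$, where $\bm a\ge\bm0$ is a fixed nonzero row vector.
Let $\rho_0:=\min_j\rho(\bm z_j)$.

For $t=1,\dots,K$, a trade-off consists of a direction $\bm r_t=(\bm r_t^-,\bm r_t^+)\in\bbR^d$ and a \emph{range} $I_t\subseteq\bbR$, which is a closed interval with nonempty interior.
It is \emph{global} if $I_t=\bbR$.
The PPS $T$ is the smallest subset of $\bbR^d_+$ satisfying the following axioms:
\begin{enumerate}[label=(T\arabic*)]
\item $T$ contains every $\bm z_j$;
\item $T$ is closed and convex;
\item $(T+D)\cap\bbR^d_+\subseteq T$;
\item if $\bm z\in T$, $\pi\ge0$, $\bm z'=\bm z+\pi\bm r_t\ge\bm0$ and $\rho(\bm z),\rho(\bm z')\in I_t$, then $\bm z'\in T$.
\end{enumerate}
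This set exists because $\bbR^d_+$ satisfies the axioms and intersections preserve them.
A point $\bm z\in T$ is \emph{efficient}, written $\bm z\in\partial^s(T)$, if $(\bm z-D)\cap T=\{\bm z\}$.
The PPS \emph{allows free lunch} if it contains some $(\bm0,\bm y)$ with $\bm y\ne\bm0$.
In algorithmic statements, all data and all finite endpoints are rational.

Throughout the paper we assume:
\begin{description}
\item[(A)] Every output is positive for some DMU, and every $I_t$ contains a number greater than $\rho_0$.
\end{description}
It follows that $T$ has an interior point of every size $b>\rho_0$.
Indeed, mixing a smallest DMU with a little of the average DMU gives a point of size less than $b$ with positive outputs.
Halve its outputs and increase all its inputs until the size is $b$.

For a closed interval $J$, define
\[
B(J):=\{\bm z\ge\bm0\mid\rho(\bm z)\in J\},\qquad
C(J):=D+\operatorname{cone}\{\bm r_t\mid J\subseteq I_t\}.
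\]
An affine function $\ell$ is \emph{valid} if $\ell\ge0$ on $T$.
It \emph{respects} a direction or a cone if its linear part $\vec\ell$ is non-negative there.
A point $\bm z$ \emph{violates} $\ell$ if $\ell(\bm z)<0$.
The next two lemmas bound $T$ from inside and from outside.

\begin{lemma}\label{lem:local}
Let $J$ be a closed interval whose interior contains a number greater than $\rho_0$.
\begin{enumerate}[label={\rm(\alph*)}]
\item A valid function that vanishes at a point of $T\cap\operatorname{int}B(J)$ respects $C(J)$.
\item Every $\bm z\in B(J)\setminus T$ violates a valid function that respects $C(J)$. Consequently,
\[
(T+C(J))\cap B(J)=T\cap B(J).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
From a point of $T\cap\operatorname{int}B(J)$, a short step along a direction of $D$, or along $\bm r_t$ with $J\subseteq I_t$, stays in $T$. This proves (a).

For (b), take $\bm z^\circ\in\operatorname{int}T\cap\operatorname{int}B(J)$, and let $\bm q$ be the last point of $T$ on the segment from $\bm z^\circ$ to $\bm z$.
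Since $\bm q\neq\bm z$, we have $\bm q\in\operatorname{int}B(J)$.
Let $\ell$ be a nonconstant valid function with $\ell(\bm q)=0$.
Then $\ell(\bm z^\circ)>0$, so $\ell(\bm z)<0$.
By (a), $\ell\ge0$ on $T+C(J)$.
\end{proof}

\begin{lemma}\label{lem:cert}
Let $\mathcal L$ be a family of affine functions that are non-negative at all DMUs and respect $D$.
Suppose that, for every $t$, each point of $B(I_t)$ that violates a member of $\mathcal L$ also violates a member that respects $\bm r_t$.
Then every member of $\mathcal L$ is valid.
\end{lemma}
\begin{proof}
The set $T':=\{\bm z\ge\bm0\mid\ell(\bm z)\ge0\ \forall\ell\in\mathcal L\}$ satisfies (T1)--(T3).
If $\pi\ge0$ and $\bm z+\pi\bm r_t\in B(I_t)\setminus T'$, this point violates a member that respects $\bm r_t$, and so does $\bm z$.
Hence $T'$ satisfies (T4), and $T\subseteq T'$.
\end{proof}

We evaluate only points with $\bm y\ne\bm0$; individual inputs and outputs may be zero.
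The two axioms for a measure $F$ are the following.
\begin{description}
\item[Indication (I):] $F(\bm z;T)=1$ exactly when $\bm z\in\partial^s(T)$.
\item[Strong monotonicity (SM):] $F(\bm z';T)<F(\bm z;T)$ whenever $\bm z'-\bm z\in D\setminus\{\bm0\}$.
\end{description}

\section{Max Russell Graph Measure}\label{sec:rgm}
If all trade-offs are global, Lemma~\ref{lem:local} gives $T=(Q+C(\bbR))\cap\bbR^d_+$.
This is the PPS of~\cite{P04} and, apart from the points with $\bm y=\bm0$, that of~\cite{HS}.
For general ranges, let
\[
W:=\{(\bm v,\bm u)\ge\bm0\mid \bm v\bm1+\bm u\bm1=1,\ \bm v\bm r_t^--\bm u\bm r_t^+\ge0\text{ for all global }t\}.
\]
The \emph{frontier condition} is the condition tested by LP in~\cite[Theorem~5.1]{HS}, applied to the global trade-offs:
\begin{description}
\item[(F)] $W$ is nonempty, and all its elements are strictly positive.
\end{description}
The max RGM of~\cite{HS,SZ} is
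\[
\hat F(\bm z;T):=\max\Bigl\{\frac1d\Bigl(\sum_i\theta_i+\sum_r\frac1{\phi_r}\Bigr)\Bigm|
(\bm\theta\otimes\bm x,\bm\phi\otimes\bm y)\in\partial^s(T),\ \bm0\le\bm\theta\le\bm1,\ \bm\phi\ge\bm1\Bigr\},
\]
where $\otimes$ is the componentwise product.
Let $\bm z[i,\tau]$ be obtained from $\bm z$ by multiplying coordinate $i$ by $\tau$ if it is an input, and dividing it by $\tau$ if it is an output.
Define
\begin{equation}\label{eq:F}
F(\bm z;T):=\inf\{\tau\in(0,1]\mid\bm z[i,\tau]\in T\text{ for }i=1,\dots,d\}.
\end{equation}
The following lemma is due to Hori and Sekitani~\cite[Theorems~4.1--4.3]{HS} when all trade-offs are global.
We give a proof that does not require $T$ to be a polyhedron.

\begin{lemma}\label{lem:rgm}
Assume {\rm(F)} and $T\ne\bbR^d_+$.
Then $F$ takes values in $(0,1]$, satisfies {\rm(I)} and {\rm(SM)}, and $\hat F=(d-1+F)/d$.
One of the points $\bm z[i,F(\bm z;T)]$ is an optimal target.
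\end{lemma}
\begin{proof}
Put
\[
g(\bm z):=\inf_{(\bm v,\bm u)\in W}\ \sup_{\bm z'\in T}\ \{\bm v(\bm x-\bm x')-\bm u(\bm y-\bm y')\}.
\]
By compactness of $W$ and Lemma~\ref{lem:local}(b) with $J=\bbR$, the function $g$ is finite and concave, and $T=\{\bm z\ge\bm0\mid g(\bm z)\ge0\}$.
By (F), there is $\delta>0$ with $g(\bm z+\bm r)\ge g(\bm z)+\delta\|\bm r\|_1$ for all $\bm r\in D$.
Thus $\partial^s(T)=\{\bm z\ge\bm0\mid g(\bm z)=0\}$.

The function $G(\bm z,\tau):=\min_ig(\bm z[i,\tau])$ is continuous and strictly increasing in $\tau\in(0,1]$.
It equals $g(\bm z)$ at $\tau=1$, and tends to $-\infty$ as $\tau\downarrow0$ because $\bm y\ne\bm0$.
Hence $F(\bm z;T)$ is its unique zero.
This gives (I) and an efficient point $\bm z[i,F(\bm z;T)]$.
Since $G(\cdot,\tau)$ increases strictly along $D\setminus\{\bm0\}$, (SM) follows.

Finally, suppose that an efficient target has $\Delta:=\sum_i(1-\theta_i)+\sum_r(1-1/\phi_r)<1-F(\bm z;T)$.
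Then $\Delta>0$ by (I), and $g>0$ at all points $\bm z[i,1-\Delta]$.
Average these points with weights $(1-\theta_i)/\Delta$ and $(1-1/\phi_r)/\Delta$.
The average has inputs $\bm\theta\otimes\bm x$ and, since $1-\Delta\le1/\phi_r$, outputs at least $\bm\phi\otimes\bm y$.
Therefore $g>0$ at the target, a contradiction.
\end{proof}

Thus the measure keeps its properties for all ranges, and $F$ is obtained from at most $m+s$ linear optimizations over $T$.
What remains is to determine $T$.

\section{Overlapping Ranges and Removal of Free Lunch}\label{sec:overlap}
Suppose that the ranges pairwise intersect; sharing an endpoint is enough.
Being intervals, they have a common point $b$, and by (A) we may take $b>\rho_0$.
List $b$ and the endpoints of the ranges as
\[
-\infty=b_{-q}<\dots<b_{-1}<b_0=b<b_1<\dots<b_p=+\infty .
\]
For $k\ne0$, let $k'$ be the integer next to $k$ in the direction of $0$, and let $J_k$ be the closed interval between $b_{k'}$ and $b_k$.
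Put $C_k:=C(J_k)$ and $S_k:=\{\bm z\in T\mid\rho(\bm z)=b_k\}$.
We first determine the section $S_0$ and then work outwards.

\begin{theorem}\label{thm:lp}
Assume that the ranges pairwise intersect.
Then $S_0$ consists of the points $\bm z\ge\bm0$ of size $b$ for which the system
\begin{equation}\label{eq:S0}
\begin{gathered}
\bm z=\bm z^-+\bm z^+,\qquad \bm z^\pm\in\sum_j\lambda_j^\pm\bm z_j+C_{\pm1},\qquad\bm\lambda^\pm\ge\bm0,\\
\sum_j(\lambda_j^-+\lambda_j^+)=1,\qquad\rho(\bm z^-)\le b\sum_j\lambda_j^-
\end{gathered}
\end{equation}
is feasible. For $k\ne0$,
\begin{equation}\label{eq:band}
T\cap B(J_k)=\bigl(\cconv(Q\cup S_{k'})+C_k\bigr)\cap B(J_k).
\end{equation}
Consequently, $T$ is the projection of a linear system with $O((K+1)^2(n+K+d))$ variables and constraints, which can be constructed in polynomial time.
Efficiency, free lunch and the score $F$ are all determined in polynomial time by LP.
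\end{theorem}
\begin{proof}
\textbf{Proof of~\eqref{eq:S0}:}
Fix $\bm z\ge\bm0$ of size $b$.
Call affine functions $\ell^-,\ell^+$ a \emph{hinge} if they are non-negative at all DMUs, $\ell^\pm$ respects $C_{\pm1}$, and $\ell^--\ell^+=\alpha(\rho-b)$ for some $\alpha\ge0$.
By Farkas' lemma, \eqref{eq:S0} is infeasible if and only if $\ell^+(\bm z)<0$ for some hinge.

Both functions of a hinge are valid by Lemma~\ref{lem:cert}.
Indeed, at a size in $I_t$ below $b$ the smaller function is $\ell^-$, and $\bm r_t\in C_{-1}$.
Sizes above $b$ are symmetric.
At size $b$ the two functions agree, and $\bm r_t$ lies in $C_{-1}$ or $C_1$.
Thus infeasibility implies $\bm z\notin T$.

Conversely, let $\bm z\notin T$.
Join $\bm z$ to an interior point of $T$ of size $b$.
As in Lemma~\ref{lem:local}, we obtain a positive point $\bm q\in S_0$ and a valid $\ell$ with $\ell(\bm q)=0>\ell(\bm z)$.
Define
\[
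\gamma^\pm:=\inf\Bigl\{\frac{\ell(\bm w)}{|\rho(\bm w)-b|}\Bigm|\bm w\in T,\ \pm(\rho(\bm w)-b)>0\Bigr\},\qquad
\ell^\pm:=\ell\mp\gamma^\pm(\rho-b).
\]
Both $\gamma^\pm$ are finite and non-negative.
The functions $\ell^\pm$ are valid and are violated by $\bm z$, and $\ell^--\ell^+=(\gamma^-+\gamma^+)(\rho-b)$.

It remains to show that $\ell^+$ respects $C_1$; the argument for $\ell^-$ is symmetric.
Let $\bm r\in D$, or $\bm r=\bm r_t$ with $J_1\subseteq I_t$, and let $\eta>0$.
Choose $\bm w\in T$ with $\delta:=\rho(\bm w)-b>0$ and $\ell^+(\bm w)\le\eta\delta$.
Moving $\bm w$ towards $\bm q$ preserves these conditions, so $\bm w$ may be taken arbitrarily close to $\bm q$.
For $\pi:=\delta/(1+|\rho(\bm r)|)$, both $\bm w$ and $\bm w+\pi\bm r$ then lie in $B(J_1)$, and hence $\bm w+\pi\bm r\in T$.
Validity gives $\vec\ell^{\,+}(\bm r)\ge-\eta(1+|\rho(\bm r)|)$.
Letting $\eta\downarrow0$ shows that $\ell^\pm$ is a hinge, so~\eqref{eq:S0} is infeasible.

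\textbf{Proof of~\eqref{eq:band}:}
Let $Z:=\cconv(Q\cup S_{k'})+C_k$, which is a polyhedron by induction on $|k|$.
All ranges contain $b$, so $C_k=C(J)$ for the interval $J$ between $b$ and $b_k$.
Lemma~\ref{lem:local} for this $J$ gives the inclusion $\supseteq$.

For the other inclusion let $k>0$; for $k<0$, reverse the inequalities between sizes.
Put
\[
T':=\{\bm z\in T\mid\rho(\bm z)\le b_{k'}\text{ or }\bm z\in Z\}.
\]
This set is closed and contains the DMUs.
It is convex, because a segment in $T$ that crosses size $b_{k'}$ does so at a point of $S_{k'}\subseteq Z$.
Now consider a move allowed by (T3) or (T4) from $\bm z\in T'$ to a point $\bm z'$ with $\rho(\bm z')>b_{k'}$.
Its direction lies in $C_k$, since a range containing $b$ and $\rho(\bm z')$ contains $J_k$.
The segment from $\bm z$ to $\bm z'$ contains a point of $Z$, namely $\bm z$ itself or the point of size $b_{k'}$.
Hence $\bm z'\in Z$.
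Thus $T'$ satisfies all the axioms, and $T'=T$.

\textbf{Size of the description:}
We use the homogenization of Balas~\cite{Balas}: if the polyhedra $P_i=\{\bm z\mid\exists\bm w:\ M_i\bm z+M_i'\bm w\le\bm h_i\}$ are nonempty, then
\[
\cconv\bigcup_iP_i=\Bigl\{\sum_i\bm z^i\Bigm|M_i\bm z^i+M_i'\bm w^i\le\mu_i\bm h_i,\ \bm\mu\ge\bm0,\ \sum_i\mu_i=1\Bigr\}.
\]
Empty sets are detected by LP and omitted.
Formula~\eqref{eq:band} uses the preceding section only once.
Each step therefore adds $O(n+K+d)$ variables and constraints, with no growth in the existing coefficients.
There are at most $2K+2$ sets $T\cap B(J_k)$, and $T$ is their closed convex hull.
One more homogenization gives the bound.
\end{proof}

Restricting the trade-offs to sizes above a small threshold removes free lunch and leaves the rest of the analysis intact.

\begin{theorem}\label{thm:repair}
Let $\Tg$ be a PPS whose trade-offs are all global and satisfy {\rm(F)}. Let $C:=C(\bbR)$ and $0<b\le\rho_0$.
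Restrict these trade-offs to the range $[b,\infty)$.
One can add finitely many global trade-offs from $C$ so that the new PPS $T\subseteq\Tg$ has the following properties:
\begin{enumerate}[label={\rm(\alph*)}]
\item $T$ is a polyhedron, {\rm(F)} holds, and there is no free lunch;
\item $T$ and $\Tg$ have the same points of size at least $b$;
\item if $\bm z\in\Tg$ and $b\le\rho(\bm z)F(\bm z;\Tg)$, then $F(\bm z;T)=F(\bm z;\Tg)$, and the target given by Lemma~\ref{lem:rgm} for $\Tg$ remains optimal for $T$.
\end{enumerate}
In particular, all observed scores are unchanged if $b\le\min_j\rho(\bm z_j)F(\bm z_j;\Tg)$, and this bound is positive.
\end{theorem}
\begin{proof}
Take $(\bm v,\bm u)\in W$ and $\alpha\ge0$ so large that $\ell^+:=\bm v\bm x-\bm u\bm y+\alpha b$ is non-negative at all DMUs.
Since $b\le\rho_0$, the same is true of
\[
\ell^-:=\ell^++\alpha(\rho-b)=(\bm v+\alpha\bm a)\bm x-\bm u\bm y .
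\]
Add generators of the cone $\{\bm r\in C\mid\ell^-(\bm r)\ge0\}\supseteq D$ as global trade-offs.
By Farkas' lemma, their multipliers are the non-negative combinations of $W$ and $(\bm v+\alpha\bm a,\bm u)$, so (F) holds.
Both $\ell^\pm$ respect the new trade-offs.
At sizes at least $b$ the smaller one is $\ell^+$, which respects $C$.
By Lemma~\ref{lem:cert}, $\ell^-$ is valid, and this excludes free lunch because $\bm u>\bm0$.
Theorem~\ref{thm:lp} completes (a).

Since $T\subseteq\Tg=(Q+C)\cap\bbR^d_+$, Lemma~\ref{lem:local} with $J=[b,\infty)$ gives (b).
For (c), let $\tau:=F(\bm z;\Tg)$.
The points $\bm z$ and $\bm z[i,\tau]$ lie in $\Tg$ and have size at least $\tau\rho(\bm z)\ge b$, so they lie in $T$.
Thus $F(\bm z;T)\le\tau$, and $T\subseteq\Tg$ gives equality.
A point of $T$ that is efficient in $\Tg$ is efficient in $T$.
\end{proof}

\section{Disjoint Ranges and the Boundary of the Orthant}\label{sec:disjoint}
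Fix $p\in\{2,3\}$ pairwise disjoint ranges $H_1,\dots,H_p$, listed from left to right, with rational or infinite endpoints and $\max H_1>0$.
In the instances below, $m=1$, the size is the input $x$, and each trade-off is global or has one of these ranges.
The idea is that a supporting hyperplane in one range forces a supporting hyperplane in the neighbouring range.
The multipliers of the resulting sequence carry out a computation.

\subsection{An auxiliary path problem}
A \emph{path} of a relation $\cR$ is an infinite sequence $\xi_0,\xi_1,\dots$ with $(\xi_k,\xi_{k+1})\in\cR$ for all $k$.
The next lemma serves only as a tool, and we claim no priority for it.
It combines the classical simulation of machines by piecewise linear maps~\cite{SS} with complementary slackness.
Its paths have a prescribed start, which distinguishes the problem from termination from all states, studied in~\cite{Loops}.

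\begin{lemma}\label{lem:path}
There are a rational polytope $X$, rational affine functions $\omega,\chi\ge0$ on $X$ with $\omega+\chi\le1$, and points $\xi^\circ,\xi^\dagger\in X$ such that $\omega=1$ exactly at $\xi^\circ$ and $\chi=1$ exactly at $\xi^\dagger$.
Moreover, there is a computable sequence of rational polytopes $\cR\subseteq X\times X$ with the following properties:
\begin{enumerate}[label={\rm(\alph*)}]
\item $(\xi^\dagger,\xi^\dagger)\in\cR$, and $\chi(\xi)=\chi(\xi')$ for all $(\xi,\xi')\in\cR$;
\item if a path starts at $(1-\lambda)\xi^\circ+\lambda\xi^\dagger$ with $0\le\lambda<1$, then a path starts at $\xi^\circ$;
\item it is undecidable, for members $\cR$ of the sequence, whether a path starts at $\xi^\circ$.
\end{enumerate}
\end{lemma}
\begin{proof}
Fix a counter machine whose halting problem, as a function of the initial counters, is undecidable~\cite{Minsky}.
A non-halting instruction either increments a counter, or tests a counter for zero and decrements it if it is positive.
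Use a variable $c_i$ for each counter, an indicator $q_l$ for each instruction, and two variables $g_l,h_l$, initially zero, for each test $l$ of a counter $i(l)$.
With $(\cdot)_+$ denoting the positive part, update
\begin{gather*}
c_i'=\Bigl(c_i+\sum_{l\text{ increments }i}q_l-\sum_{l\text{ tests }i}q_l\Bigr)_+,\qquad g_l'=(q_l-c_{i(l)})_+,\qquad h_l'=q_l,\\
q_{l'}'=\sum_{\text{increments }l\to l'}q_l+\sum_{\text{zero branches }l\to l'}g_l+\sum_{\text{nonzero branches }l\to l'}(h_l-g_l).
\end{gather*}
An increment takes one step and a test takes two.
The run thus has the form $\bm w_{k+1}=(A\bm w_k)_+$ with a fixed $L\times L$ matrix $A$.
The machine halts if and only if a coordinate $w_{\rm halt}$ is positive at some step $k\ge1$.
Positive scaling does not affect this, so assume $\sum_{i,j}|A_{ij}|\le1/4$ and $\|\bm w_0\|_1=1$.

On the cube $X':=[0,2]^{2L+1}$, with points $(\bm w,\bm\nu,\beta)$, let $\cR'$ be the relation
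\[
\bm w'\ge A\bm w,\qquad w'_{\rm halt}=0,\qquad\bm\nu\le\bm1+A^\top\bm\nu',\qquad\beta=\bm1^\top\bm w'+\beta'.
\]
Let $X_0\subseteq X'$ be given by $\bm w=\bm w_0$ and $\beta\le\bm\nu^\top A\bm w_0$.
We claim that a path starts in $X_0$ if and only if the machine does not halt.

Along such a path put $\Gamma_k:=\beta_k-\bm\nu_k^\top A\bm w_k$ and $\bm\mu_k:=\bm1+A^\top\bm\nu_{k+1}>\bm0$. Then
\begin{equation}\label{eq:gap}
\Gamma_k-\Gamma_{k+1}=(\bm\mu_k-\bm\nu_k)^\top\bm w_{k+1}+\bm\nu_k^\top(\bm w_{k+1}-A\bm w_k)\ge0 .
\end{equation}
Since $\sum_{k\ge1}\bm1^\top\bm w_k\le\beta_0$, we have $\bm w_k\to\bm0$ and $\liminf\Gamma_k\ge0$.
As $\Gamma_0\le0$, every term in~\eqref{eq:gap} vanishes.
In each coordinate, $\bm\mu_k-\bm\nu_k$ or $\bm\nu_k$ is positive.
Hence $\bm w_{k+1}=(A\bm w_k)_+$, and the machine does not halt.

Conversely, take a non-halting run, for which $\|\bm w_k\|_1\le4^{-k}$.
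Write $\bm w_{k+1}=\Lambda_kA\bm w_k$ with a diagonal $0$--$1$ matrix $\Lambda_k$, and put $\beta_k:=\sum_{l>k}\bm1^\top\bm w_l$.
The equations $\bm\nu_k=\Lambda_k(\bm1+A^\top\bm\nu_{k+1})$ have a solution, because they define a contraction on the sequences in $[0,2]^L$.
For this solution~\eqref{eq:gap} is zero and $\Gamma_k\to0$.
Thus $\Gamma_0=0$, which proves the claim.

Finally, append two coordinates $(\omega,\chi)$, equal to $(0,0)$ on $X'$.
Put $\xi^\circ:=(\bm0,1,0)$, $\xi^\dagger:=(\bm0,0,1)$, $X:=\conv(X'\cup\{\xi^\circ,\xi^\dagger\})$, and
\[
\cR:=\conv\bigl(\cR'\cup(\{\xi^\circ\}\times X_0)\cup\{(\xi^\dagger,\xi^\dagger)\}\bigr).
\]
Property (a) is immediate.
The successors of $\xi^\circ$ are the points of $X_0$, and a point of $X'$ has the same successors as under $\cR'$. This gives (c).
For (b), apply $\xi\mapsto(\xi-\lambda\xi^\dagger)/(1-\lambda)$ to the path.
\end{proof}

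We call $\cR$ \emph{live} if a path starts at $\xi^\circ$.

\subsection{Construction of the PPS}
Choose positive rationals $x_i\in\operatorname{int}H_i$.
For \emph{neighbours} $i,j$, meaning $|i-j|=1$, let $b_{ij}$ be the endpoint of $H_j$ nearest to $H_i$.
Given $\kappa>1$, define affine functions $f_p,\dots,f_1$ of $x$ by
\[
f_p(x)=x,\qquad f_i(b_{ij})=\kappa f_j(b_{ij})\quad\text{for all neighbours }i,j .
\]
The two conditions for $i$ and $i+1$ determine $f_i$ from $f_{i+1}$.
As $\kappa\downarrow1$, every $f_i$ tends to the identity.
Fix a rational $\kappa>1$ for which every $f_i$ has positive slope and $f_i(x_1)>0$.
The function $f_i-\kappa f_j$ vanishes at $b_{ij}$ and equals $(1-\kappa^2)f_i(b_{ji})<0$ at $b_{ji}$.
Therefore
\begin{equation}\label{eq:f}
f_i\ge\kappa f_j\quad\text{on $H_j$ and beyond it, as seen from $H_i$.}
\end{equation}

Let $X\subseteq\bbR^{N-1}$ be as in Lemma~\ref{lem:path}.
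An injective rational affine map places $X$ in a small neighbourhood of the centre of the unit simplex of $\bbR^N$.
Regarding its points as row vectors, we may thus assume
\begin{equation}\label{eq:X}
\xi\bm1=1\quad\text{and}\quad\bm0<\xi\le\kappa^2\zeta\qquad(\xi,\zeta\in X).
\end{equation}
Let $\cR_1:=\cR$ and $\cR_2:=\{(\xi,\xi)\mid\xi\in X\}$.
When $p=3$, a nonempty rational polytope $\cR_3\subseteq X\times X$ will be specified later.

There are $s:=2N$ outputs. For $e=(\xi,\xi')\in\cR_i$, define
\[
\bm u_i(e):=\begin{cases}(\xi,\kappa\xi')&i\text{ odd},\\(\kappa\xi',\xi)&i\text{ even},\end{cases}
\qquad
\ell_{i,e}(x,\bm y):=(1+\kappa)f_i(x)-\bm u_i(e)\bm y .
\]
Let $C^i$ be the cone of directions respected by all $\ell_{i,e}$, $e\in\cR_i$.
It is a rational polyhedral cone containing $D$.
Take generators of $C^i$ as the trade-offs with range $H_i$, and generators of $\bigcap_iC^i$ as the global trade-offs.
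These are computable from $\cR$, and $C(H_i)=C^i$.
Since $e\mapsto\ell_{i,e}$ is affine, Farkas' lemma gives
\begin{equation}\label{eq:form}
\text{a nonconstant function respecting $C^i$ is a positive multiple of some $\ell_{i,e}+\sigma$,}
\end{equation}
where $e\in\cR_i$ and $\sigma\in\bbR$.
Likewise, the global multipliers are the non-negative combinations of the strictly positive multipliers of the $\ell_{i,e}$. Hence (F) holds.

The DMUs are
\[
\bm z_i:=(x_i,f_i(x_i)\bm1_s)\quad(i=1,\dots,p),\qquad\bm z_0:=\bm z_1-(0;\bm c,\bm0).
\]
Here $\bm c\in\mathbb Q^N$ satisfies $\xi\bm c=\epsilon(1-\omega(\xi))$ on $X$, and $\epsilon>0$ is so small that $\bm z_0>\bm0$.
The DMUs do not depend on $\cR$, assumption (A) holds, and
\begin{equation}\label{eq:data}
\ell_{i,e}(\bm z_i)=0,\qquad\ell_{1,(\xi,\xi')}(\bm z_0)=\epsilon(1-\omega(\xi))\ge\epsilon\chi(\xi)\ge0 .
\end{equation}
In particular, $\sigma\ge0$ whenever $\ell_{i,e}+\sigma$ is valid.

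Call sets $E_i\subseteq\cR_i$, $i=1,\dots,p$, \emph{linked} if, for every $(\xi,\xi')\in E_i$ and every neighbour $j$ of $i$, the set $E_j$ contains a pair with first component $\xi'$.

\begin{lemma}\label{lem:linked}
If $E_1,\dots,E_p$ are linked, then $\ell_{i,e}$ is valid for every $i$ and every $e\in E_i$.
\end{lemma}
\begin{proof}
Let $e=(\xi,\xi')\in E_i$ and $e'=(\xi',\xi'')\in E_j$ for neighbours $i,j$.
By~\eqref{eq:X}, $\bm u_i(e)\le\kappa\bm u_j(e')$.
Together with~\eqref{eq:f}, this gives $\ell_{i,e}\ge\kappa\ell_{j,e'}$ at every non-negative point whose size is in or beyond $H_j$.
By iteration, a point of $B(H_k)$ that violates any of the functions also violates some $\ell_{k,e''}$ with $e''\in E_k$.
By~\eqref{eq:data}, no DMU does so.
All the functions respect $D$ and the global trade-offs, so Lemma~\ref{lem:cert} applies.
\end{proof}

The next lemma is a quantitative converse. Its proof uses points with only one positive output.

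\begin{lemma}\label{lem:step}
Suppose that $\ell_{i,e}+\sigma$ is valid, where $e=(\xi,\xi')\in\cR_i$, and let $j$ be a neighbour of $i$.
Then some $\ell_{j,e'}+\sigma'$ with $e'=(\zeta,\zeta')\in\cR_j$ is valid and satisfies
\[
0\le\sigma'\le\sigma/\kappa,\qquad\|\zeta-\xi'\|_1\le M\sigma,
\]
where $M:=2/\min_kf_k(x_1)$.
\end{lemma}
\begin{proof}
Put $b:=b_{ij}$, $\bm u:=\bm u_i(e)$ and $h:=(1+\kappa)f_i(b)+\sigma>0$.
The convex set
\[
Y:=\{(b,\bm y)\mid\bm y\ge\bm0,\ \bm u\bm y>h\}\subseteq B(H_j)
\]
is disjoint from $T$, and hence from $T+C^j$ by Lemma~\ref{lem:local}.
Some nonconstant affine function is therefore non-negative on $T+C^j$ and non-positive on $Y$.
By~\eqref{eq:form}, we may take it to be $\ell_{j,e'}+\sigma'$ with $e'=(\zeta,\zeta')\in\cR_j$.

Put $h':=(1+\kappa)f_j(b)+\sigma'>0$ and $\tau:=h/h'$.
For each output $r$, the closure of $Y$ contains the point with $y_r=h/u_r$ and all other outputs zero.
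Evaluating at these points gives $\bm u\le\tau\bm u_j(e')$.
One block of this inequality reads $\kappa\xi'\le\tau\zeta$.
Summing its coordinates gives $\tau\ge\kappa$, and also $\|(\tau/\kappa)\zeta-\xi'\|_1=\tau/\kappa-1$.
Hence $\|\zeta-\xi'\|_1\le2(\tau/\kappa-1)$.
Finally, $h=\tau h'$ and $f_i(b)=\kappa f_j(b)$ yield
\[
\sigma=(\tau-\kappa)(1+\kappa)f_j(b)+\tau\sigma' .
\]
Both terms are non-negative and $b\ge x_1$, so both bounds follow.
\end{proof}

Applying Lemma~\ref{lem:step} with $\sigma=0$ alternately to the first two ranges, we obtain
\begin{equation}\label{eq:run}
\text{if $\ell_{i,(\xi,\xi')}$ is valid and $i\in\{1,2\}$, then a path of $\cR$ starts at $\xi$.}
\end{equation}

\subsection{Efficiency and free lunch}

\begin{theorem}\label{thm:two}
There is an integer $s$ with the following property.
For any two disjoint ranges $H_1,H_2$ as above, there are three positive DMUs $\bm z_0,\bm z_1,\bm z_2$, with one input and $s$ outputs, for which the following problem is undecidable:
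given trade-offs with ranges in $\{H_1,H_2,\bbR\}$, is $\bm z_0$ efficient?
This remains true for instances that satisfy {\rm(F)} and have no free lunch.
\end{theorem}
\begin{proof}
Use the construction with $p=2$.
The sets $E_i=\{(\xi^\dagger,\xi^\dagger)\}$ are linked.
Since $f_p(x)=x$, Lemma~\ref{lem:linked} gives an inequality $\bm u\bm y\le(1+\kappa)x$ on $T$ with $\bm u>\bm0$.
Thus there is no free lunch.

If $\xi_0=\xi^\circ,\xi_1,\dots$ is a path, then
\begin{equation}\label{eq:E}
E_1=\{(\xi_k,\xi_{k+1})\mid k\ge0\},\qquad E_2=\{(\xi_k,\xi_k)\mid k\ge0\}
\end{equation}
are linked.
Hence $\ell_{1,(\xi_0,\xi_1)}$ is valid.
It vanishes at $\bm z_0$ and has strictly positive multipliers, so $\bm z_0$ is efficient.

Conversely, if $\bm z_0$ is efficient, a nonconstant valid function vanishes there.
By Lemma~\ref{lem:local}(a) and~\eqref{eq:form}, we may take it to be $\ell_{1,(\xi,\xi')}+\sigma$.
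Then~\eqref{eq:data} forces $\sigma=0$ and $\xi=\xi^\circ$, and $\cR$ is live by~\eqref{eq:run}.
Lemma~\ref{lem:path}(c) completes the proof.
\end{proof}

The theorem does not depend on the choice of measure: for any measure satisfying (I), it is undecidable whether the score equals one.
A third range also rules out approximation and any extension of the free lunch test in~\cite[Theorem~5.2]{HS}.

\begin{theorem}\label{thm:three}
Let $s$ be as in Theorem~\ref{thm:two}.
For any three disjoint ranges $H_1,H_2,H_3$ as above, there are four positive DMUs, with one input and $s$ outputs, and a constant $\eta>0$ such that the following hold for trade-offs that have ranges in $\{H_1,H_2,H_3,\bbR\}$ and satisfy {\rm(F)}.
\begin{enumerate}[label={\rm(\alph*)}]
\item It is undecidable whether $T$ allows free lunch.
\item Even among instances without free lunch, no algorithm distinguishes $F(\bm z_0;T)=1$ from $F(\bm z_0;T)\le1-\eta$.
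\end{enumerate}
\end{theorem}
\begin{proof}
Use the construction with $p=3$, where $\cR_3$ is the graph of an affine map $\Phi:X\to X$.
For (a) take $\Phi(\xi):=\xi^\circ$, and for (b) take $\Phi(\xi):=(1-\chi(\xi))\xi^\circ+\chi(\xi)\xi^\dagger$.

If $\cR$ is live, then in both cases the sets~\eqref{eq:E} and $E_3=\{(\xi_k,\xi^\circ)\mid k\ge0\}$ are linked.
As in Theorem~\ref{thm:two}, there is no free lunch and $\bm z_0$ is efficient, so $F(\bm z_0;T)=1$.

Now suppose that $\cR$ is not live, and let $\ell_{1,(\xi,\xi')}+\sigma$ be valid.
Apply Lemma~\ref{lem:step} alternately to the first two ranges.
The $k$th constant term is at most $\sigma\kappa^{-k}$, and both $\cR_1$ and $\cR_2$ preserve $\chi$.
By compactness of $X$, a subsequence converges to a valid function $\ell_{2,(\zeta,\zeta)}$.
Summing the errors in Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:drift}
|\chi(\zeta)-\chi(\xi)|\le M'\sigma,
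\end{equation}
with $M'>0$ independent of $\cR$.
Apply Lemma~\ref{lem:step} with zero constant term from the second range to the third and back.
This shows that $\ell_{2,(\Phi(\zeta),\Phi(\zeta))}$ is valid.
By~\eqref{eq:run}, a path starts at $\Phi(\zeta)$.

\textbf{Proof of (a):}
Here $\Phi(\zeta)=\xi^\circ$, a contradiction.
Thus no function $\ell_{1,e}+\sigma$ is valid, and $B(H_1)\subseteq T$ by Lemma~\ref{lem:local}(b) and~\eqref{eq:form}.
If $T\ne\bbR^d_+$, then Lemma~\ref{lem:local}(b) with $J=\bbR$ and (F) would bound the outputs at size $x_1$.
Hence $T=\bbR^d_+$.
So $T$ allows free lunch exactly when $\cR$ is not live.

\textbf{Proof of (b):}
The sets $E_i=\{(\xi^\dagger,\xi^\dagger)\}$ are linked, so there is never free lunch.
Since $\cR$ is not live, Lemma~\ref{lem:path}(b) gives $\chi(\zeta)=1$.
By~\eqref{eq:data} and~\eqref{eq:drift},
\[
\ell_{1,(\xi,\xi')}(\bm z_0)+\sigma\ge\epsilon\chi(\xi)+\frac{1-\chi(\xi)}{M'}\ge\min\{\epsilon,1/M'\}.
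\]
This holds for every valid function of this form, and their linear parts are bounded independently of $\cR$.
By Lemma~\ref{lem:local}(b) and~\eqref{eq:form}, $T$ contains a ball around $\bm z_0\in\operatorname{int}B(H_1)$ whose radius does not depend on $\cR$.
By~\eqref{eq:F}, $F(\bm z_0;T)\le1-\eta$ for a constant $\eta>0$.
\end{proof}

\subsection{The role of non-negativity}
Let $P$ be the smallest subset of $\bbR^d$ that satisfies (T1)--(T4) with the non-negativity requirements deleted.
For global trade-offs, $P$ is the polyhedron used in~\cite{HS}, and $T=P\cap\bbR^d_+$.
The next theorem applies, in particular, to all instances of Theorems~\ref{thm:two} and~\ref{thm:three}.

\begin{theorem}\label{thm:signed}
Assume {\rm(F)}. For arbitrary ranges, $P$ is the projection of a linear system that can be constructed in polynomial time.
\end{theorem}
\begin{proof}
Let $b_1<\dots<b_q$ be the finite endpoints of the ranges together with the observed sizes.
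They divide $\bbR$ into closed intervals $J_0,\dots,J_q$.
Call affine functions $\ell_0,\dots,\ell_q$ a \emph{chain} if they are non-negative at all DMUs, $\ell_k$ respects $C(J_k)$, and $\ell_{k-1}-\ell_k=\alpha_k(\rho-b_k)$ with $\alpha_k\ge0$.
At sizes in $J_k$ the smallest member is $\ell_k$, and each range is a union of intervals $J_k$.
By the proof of Lemma~\ref{lem:cert}, all members of a chain are non-negative on $P$.

Conversely, let $\bm z\notin P$, and choose an affine $\ell\ge0$ on $P$ with $\ell(\bm z)<0$.
Some global trade-off decreases size, since otherwise a multiple of $(\bm a,\bm0)$ would lie in $W$.
Hence $P$ has points of every size, and
\[
\varphi(\beta):=\inf\{\ell(\bm w)\mid\bm w\in P,\ \rho(\bm w)=\beta\}
\]
is finite, convex and non-negative on $\bbR$.
Choose $b_0<b_1$ and $b_{q+1}>b_q$ with $b_0\le\rho(\bm z)\le b_{q+1}$.
Let $\psi_k$ be the affine function that agrees with $\varphi$ at $b_k$ and $b_{k+1}$, and put $\ell_k:=\ell-\psi_k\circ\rho$.

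By convexity, the slopes of the $\psi_k$ are non-decreasing and $\psi_k\le\varphi$ at every observed size.
The slope $\gamma$ of $\psi_k$ is a subgradient of $\varphi$ at some $\beta\in(b_k,b_{k+1})$.
If $\bm r\in D$, or $\bm r=\bm r_t$ with $J_k\subseteq I_t$, then for small $\pi>0$,
\[
\varphi(\beta)+\pi\gamma\rho(\bm r)\le\varphi(\beta+\pi\rho(\bm r))\le\varphi(\beta)+\pi\vec\ell(\bm r).
\]
Thus $\ell_k$ respects $C(J_k)$, and we have a chain.
For $k$ with $b_k\le\rho(\bm z)\le b_{k+1}$, we have $\psi_k(\rho(\bm z))\ge0$ and hence $\ell_k(\bm z)<0$.

Therefore $\bm z\in P$ if and only if, for each $k$, $\ell_k(\bm z)\ge0$ for all chains.
The chains form a polyhedral cone with a description of polynomial size.
Farkas' lemma turns each of these $q+1$ conditions into a linear system of polynomial size in $\bm z$ and auxiliary variables.
\end{proof}

\section{Illustrative Examples}\label{sec:ex}
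We first apply Theorem~\ref{thm:repair} to the example of Sekitani and Zhao~\cite{SZ}, whose DMUs are
\[
(1,4),\quad(2,5),\quad(5,6),\quad(1,2),\quad(1.5,2),\quad(20,2).
\]
The global trade-offs $(-1,-1)$ and $(3,1)$ generate their extended PPS
\[
\Tg=\{(x,y)\ge\bm0\mid y\le x+3,\ 3y\le x+13\},
\]
which contains the free lunch $(0,3)$.
The scores $F$ are $1,1,1,1/2,4/9,2/11$, so we may take $b=1/2$.
With $\ell^+=x-y+3$ we obtain $\ell^-=7x-y$, and the new global trade-offs are $(-1,-7)$ and $(3,1)$.
The new PPS is $\Tg\cap\{y\le7x\}$.
It is closed, has no free lunch, and gives the same six scores.

The second example shows that $T$ can differ from $P\cap\bbR^d_+$ even with one range.
Let the input be team size and the outputs be silver and bronze medals, with DMUs $(1;1,1)$ and $(3;5,1)$.
Suppose that only teams of size at most $2$ can exchange a silver medal for a bronze medal, so that $\bm r=(0;-1,1)$ has range $(-\infty,2]$.
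Theorem~\ref{thm:lp} with $b=2$ gives the output sets
\[
\{\bm y\ge\bm0\mid y_1\le3,\ y_1+y_2\le4\}\ \text{ at }x=2,\qquad
\{\bm y\ge\bm0\mid y_1\le5,\ 3y_1+5y_2\le20\}\ \text{ at }x=3 .
\]
In $P$, a small team may hold any negative number of silver medals.
Hence $\bm r$ is a recession direction of $P$ and acts at every size.
In particular, $(3;0,6)$ lies in $P$ but not in $T$.

\section{Conclusions}\label{sec:con}
We determined which families of size ranges can be used with production trade-offs without losing computability.
If the ranges pairwise intersect, the minimal PPS is described by an LP of polynomial size.
Under the frontier condition and with positive observed sizes, one threshold removes free lunch and preserves all observed max RGM scores.
If two ranges are disjoint, efficiency is undecidable in general, and with three disjoint ranges so is free lunch.
By Theorem~\ref{thm:signed}, these obstacles come from the boundary of the non-negative orthant.

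Several questions remain open.
The number of outputs in the negative results is fixed but depends on a counter machine, and we have not tried to minimize it; models with few outputs may behave better.
In the hard instances, the trade-offs of different ranges have no common multiplier, and we do not know whether requiring one restores decidability.
Finally, for exactly two disjoint ranges we have not settled whether scores can be approximated or free lunch can be detected.

\end{document}
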